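\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[top=2.8cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Ha}{\mathcal H}

\title[Null controllability with Feller--Wentzell boundary condition]
{Boundary null controllability of the heat equation with Feller--Wentzell boundary condition: jumps and minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

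\begin{document}

\begin{abstract}
We study the heat equation on $(0,1)$ with a Dirichlet control at $x=0$. At $x=1$ we impose the general boundary condition of Feller and Wentzell, whose integral term describes jumps from the boundary. For square integrable data and controls, we decide null controllability for every such condition and every time $T>0$. If the condition has a local term, the system is null controllable in all times or in none, according to an explicit test of Fattorini--Hautus type. If it consists of jumps only, there is a minimal time, which can take any value in $[0,\infty]$. In this case our necessary and sufficient condition also applies at the minimal time itself, where both outcomes occur. For a finite jump measure $\nu$, it reads
$\inf_{\xi\ge1}\xi e^{T\xi^2-\xi}\int(1-\cos\xi y)\,\nu(dy)>0$.
The proofs rest on an explicit solution of a B\'ezout equation and need no basis of eigenfunctions.
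\end{abstract}

\maketitle

\section{Introduction}
Fix $T>0$ and write $\Omega=(0,1)$, $D_T=\Omega\times(0,T)$. This article is about the null controllability of the system
\begin{equation}\label{sys}
\begin{cases}
u_t=u_{xx}\quad\text{in }D_T,\\
u(0,t)=f(t),\\
\displaystyle au_{xx}(1,t)+du_x(1,t)-bu(1,t)+\int_{(0,1]}\big(u(1,t)-u(1-y,t)\big)\,\nu(dy)=0,\\
u(\cdot,0)=u_0,\qquad u(1,0)=u_{0,1}\ \text{ if }a\ne0,
\end{cases}
\end{equation}
with $u_0\in L^2(\Omega)$ and a control $f\in L^2(0,T)$. The numbers $a,b,d$ are real, and $\nu$ is a positive Borel measure on $(0,1]$, possibly infinite, with $m:=\int y\,\nu(dy)<\infty$. We always assume that one of the following holds:
\begin{itemize}
\item[(C1)] $(a,d)\ne(0,0)$, or else $a=d=0$ and $b<0$;
\item[(C2)] $a=b=d=0$ and $\nu\neq0$.
\end{itemize}
Our results are expressed through the entire function
\[
\Phi(k)=ak^2+dk-b+\int(1-e^{-ky})\,\nu(dy).
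\]

For $a,d\ge0\ge b$, the third line of \eqref{sys} is the general boundary condition for Brownian motion found by Feller \cite{Fe52,Fe54} and Wentzell \cite{We56}; see also \cite{IM63}. Its four terms describe sticking, reflection, killing, and jumps of length $y$ from the boundary. Every nontrivial condition of this kind satisfies (C1) or (C2). Diffusions with jumps from the boundary have been studied for their semigroups and spectra \cite{BP07,LLR08,AKK16}. Their generators are not self-adjoint, and the basis properties of the eigenfunctions can depend on the arithmetic of the jump points \cite{KK16}.

The control literature on Wentzell and dynamic boundary conditions, for instance \cite{MMS17,CEKM23,AJMZ24}, does not include the jump term. The closest work is that of Chorfi, Ismailov, Maniar and \"Oner \cite{CIMO}, who proved by the moment method \cite{FR71} that \eqref{sys} is null controllable in every time when $\nu=0$ and $ad>0$. \"Oner \cite{On21,On23} applied the same method to periodic and to particular non-self-adjoint nonlocal conditions. Nonlocal terms inside the equation were considered in \cite{FLZ16}, and Olive \cite{Ol26} showed that the Fattorini--Hautus test decides null controllability once this property is known up to finite dimensional spaces. Positive minimal times of arithmetic origin go back to Dolecki's work on pointwise control \cite{Do73}, and they are well understood for many coupled systems \cite{ABGT14,BBM20,Sa21}. Such results usually leave the minimal time itself undecided. In the recent analysis of heat cascades by Lhachemi, Prieur and Tr\'elat \cite{LPT26}, for example, the necessary and the sufficient conditions at that time differ by a factor exponential in the frequency.

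We ask what becomes of the theorem of \cite{CIMO} when the jump term is restored. To our knowledge this question has not been considered, and we answer it for every $T$.
\begin{itemize}
\item In case (C1), the system is null controllable in every time if $(b,d+m)\neq(0,0)$ and $\Phi(k)$, $\Phi(-k)$ have no common zero $k\ne0$. Otherwise it is null controllable in no time (Theorem~\ref{thm1}). For $a\ge0$, the test is satisfied whenever $d>\vartheta m$, where $\vartheta=0.2172\ldots$, and this constant is optimal (Corollary~\ref{cor1}).
\item In case (C2), null controllability in time $T$ is equivalent to an explicit lower bound on $|\Phi(i\xi)|$ for $\xi\ge1$ (Theorem~\ref{thm2}). The minimal time is
\[
T_0=\limsup_{\xi\to+\infty}\frac{-\log|\Phi(i\xi)|}{\xi^2},
\]
and the criterion remains valid at $T=T_0$. Two jump lengths suffice to produce any $T_0\in(0,\infty)$, with or without controllability at $T_0$ (Corollary~\ref{cor2}).
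\end{itemize}
Thus a single heat equation with constant coefficients and a Dirichlet control can have a positive minimal time.

We never locate the eigenvalues, which may be nonreal or multiple. Instead, we solve a B\'ezout equation by a Cauchy integral. Several ideas are borrowed: the $\bar\partial$ approach to B\'ezout equations \cite{Ho67}, weighted Cauchy kernels \cite{BA82}, Schwartz's passage from a half-line to a finite time interval \cite{Sc43}, and the use of Hardy spaces for scalar controls \cite{JP06}. What is specific to \eqref{sys} is that the frequencies at which $\Phi(i\xi)$ is very small must cluster around a lacunary sequence. This is why an exact criterion is possible.

Section~\ref{sec2} deals with well-posedness. In Section~\ref{sec3} we derive and solve the B\'ezout equation, which settles case (C1). Section~\ref{sec4} treats case (C2). Examples follow in Section~\ref{sec5}, and Section~\ref{sec6} concludes.

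\section{Well-posedness}\label{sec2}
The letters $c,K$ denote positive constants that may change from line to line, and $p\asymp q$ means $cq\le p\le Kq$. Functions are complex valued. Since the coefficients are real, real data can be treated with real controls.

If $a\ne0$, let $H=L^2(\Omega)\oplus\mathbb C$ and $U_0=(u_0,u_{0,1})$, and identify $v\in H^2(\Omega)$ with $(v,v(1))\in H$. If $a=0$, let $H=L^2(\Omega)$ and $U_0=u_0$, and read $au_{0,1}$ as $0$. For $v\in C^1[0,1]$ and $s\in\mathbb C$, set
\[
\ell(v)=dv'(1)-bv(1)+\int\big(v(1)-v(1-y)\big)\nu(dy),\qquad \ell_s(v)=asv(1)+\ell(v).
\]
If $a\neq0$, we define $\A v=(v'',-\ell(v)/a)$ on $\{v\in H^2(\Omega):v(0)=0\}$. If $a=0$, we define $\A v=v''$ on $\{v\in H^2(\Omega):v(0)=\ell(v)=0\}$. In both cases, $(s-\A)v=U_0$ means that $v(0)=0$ and
\begin{equation}\label{res}
sv-v''=u_0,\qquad \ell_s(v)=au_{0,1}.
\end{equation}

Write $s=k^2$ and $V_su_0(x)=\int_0^xk^{-1}\sinh(k(x-z))\,u_0(z)\,dz$. We introduce
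\[
C(s)=\ell_s(\cosh kx),\qquad S(s)=\ell_s\Big(\frac{\sinh kx}{k}\Big),\qquad R(s)=au_{0,1}+\ell_s(V_su_0).
\]
These are entire functions of $s$, bounded by $Ke^{K|k|}$. The solutions of \eqref{res} are exactly the functions
\begin{equation}\label{gen}
v=v(0)\cosh kx+v'(0)\frac{\sinh kx}{k}-V_su_0\qquad\text{with}\qquad C(s)v(0)+S(s)v'(0)=R(s).
\end{equation}
Applying $\ell_s$ to $e^{\pm kx}$, to $1$ and to $x$, we find
\begin{equation}\label{CS}
C(s)\pm kS(s)=e^{\pm k}\Phi(\pm k),\qquad C(0)=-b,\qquad S(0)=d+m-b.
\end{equation}
If $S(s)\ne0$, then $s$ is in the resolvent set of $\A$. In this case we denote by $\D(s)$ the solution of \eqref{res} with $U_0=0$ and $v(0)=1$. Finally, let
\[
\omega(r)=1+|a|r^2+|d|r+\int\min(1,ry)\,\nu(dy).
\]

\begin{lemma}\label{lem:est}
Let $0<\delta<1$. If $\re k\ge\delta|k|$ and $|k|$ is large enough, then
\begin{gather}
|\Phi(k)|\asymp\omega(|k|),\qquad |S(s)|\asymp|k|^{-1}e^{\re k}\omega(|k|),\label{est1}\\
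|R(s)|\le K|k|^{-3/2}|e^k\Phi(k)|\,\|U_0\|_H,\qquad\|(s-\A)^{-1}\|\le K|s|^{-1}.\label{est2}
\end{gather}
In case {\rm(C1)}, we also have $|\Phi(k)|\ge c$ for all $k$ of large modulus with $\re k\ge0$.
\end{lemma}

\begin{proof}
For $\re k\ge0$ we have $|1-e^{-ky}|\le\min(2,|k|y)$. Hence the integral in $\Phi$ is $O(\omega(|k|))$, and it is $o(|k|)$ by dominated convergence. This proves the claims on $\Phi$ when $(a,d)\ne(0,0)$. When $a=d=0$, they follow from
\begin{equation}\label{pos}
\re\Phi(k)\ge-b+\frac12\int\min(1,y\re k)\,\nu(dy),\qquad\re k\ge0.
\end{equation}

Put $\|v\|_k=|k|^2\|v\|_{L^2}+|k|^{3/2}\|v\|_\infty+|k|^{1/2}\|v'\|_\infty$. Estimating $|v(1)-v(1-y)|$ by $\min(2\|v\|_\infty,y\|v'\|_\infty)$, we get
\begin{equation}\label{ells}
|\ell_s(v)|\le K\omega(|k|)\,|k|^{-3/2}\|v\|_k.
\end{equation}
The functions $e^{-kx}$ and $e^{k(x-1)}$ have norms $\|\cdot\|_k$ at most $K|k|^{3/2}$. Therefore $\beta:=\ell_s(e^{-kx})/\Phi(k)$ is bounded. By \eqref{CS} and a direct check,
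\[
2kS(s)=e^k\Phi(k)(1-\beta e^{-k}),\qquad\D(s)=\frac{e^{-kx}-\beta e^{k(x-1)}}{1-\beta e^{-k}}.
\]
This gives the estimate of $S$, as well as $\|\D(s)\|_k\le K|k|^{3/2}$.

Next, set
\[
v_0(x)=\frac1{2k}\int_0^1e^{-k|x-z|}u_0(z)\,dz,\qquad v_1=v_0+\frac{au_{0,1}-\ell_s(v_0)}{\Phi(k)}\,e^{k(x-1)}.
\]
Young's inequality gives $\|v_0\|_k\le K\|u_0\|_{L^2}$, and then \eqref{ells} gives $\|v_1\|_k\le K\|U_0\|_H$. The function $v_1$ solves \eqref{res} and satisfies $v_1'(0)=kv_1(0)$. By \eqref{gen} and \eqref{CS}, $R(s)=e^k\Phi(k)v_1(0)$, which proves the estimate of $R$. Finally, $v=(s-\A)^{-1}U_0$ equals $v_1-v_1(0)\D(s)$, so that $\|v\|_k\le K\|U_0\|_H$. If $a\ne0$, the second component is controlled by $asv(1)=au_{0,1}-\ell(v)$ and $|\ell(v)|\le K\|v\|_{C^1}$.
\end{proof}

\begin{proposition}
The operator $\A$ generates an analytic $C_0$-semigroup of angle $\pi/2$ on $H$.
\end{proposition}

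\begin{proof}
The resolvent bound \eqref{est2} holds for large $|s|$ in every sector $|\arg s|\le\pi-\varepsilon$. As $H$ is reflexive, it also forces $\A$ to be densely defined \cite[Proposition~2.1.1]{Ha06}.
\end{proof}

Let $\Sigma_r=\{s:\re s+|\im s|<r\}$. From now on, $\sigma>2$ is so large that \eqref{est1} and \eqref{est2} hold outside $\Sigma_{\sigma-2}$, with $k$ the principal square root of $s$. In particular, all zeros of $S$ lie in $\Sigma_{\sigma-2}$. We are free to increase $\sigma$.

Let $X$ be the completion of $H$ for the norm $\|(\sigma-\A)^{-1}\cdot\|_H$. The semigroup and the resolvent bound extend to $X$. We put $\mathcal B=(\sigma-\A)\D(\sigma)\in X$. Since $(s-\A)(\D(s)-\D(\sigma))=(\sigma-s)\D(\sigma)$, we have $(s-\A)^{-1}\mathcal B=\D(s)$. In particular, $\mathcal B$ does not depend on $\sigma$. We use the standard notion of solution for boundary control systems \cite[Chapter~10]{TW09}.

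\begin{definition}
For $U_0\in H$ and $f\in L^2(0,T)$, the solution of \eqref{sys} is the function $U\in C([0,T];X)$ given by
\[
U(t)=e^{t\A}U_0+\int_0^te^{(t-\tau)\A}\mathcal Bf(\tau)\,d\tau.
\]
\end{definition}

\section{Controllability and the B\'ezout equation}\label{sec3}

\begin{definition}
A control $f\in L^2(0,T)$ is a \emph{null control} for $U_0$ if $U(T)=0$. System \eqref{sys} is \emph{null controllable in time $T$} if every $U_0\in H$ has a null control.
\end{definition}

We write $\hat f(s)=\int_0^Te^{-st}f(t)\,dt$. The following lemma replaces the moment problem.

\begin{lemma}\label{lem:ent}
The function $f$ is a null control for $U_0$ if and only if $g=(R-C\hat f)/S$ is entire.
\end{lemma}

\begin{proof}
Extend $f$ by zero, and $U$ accordingly. For large $\re s$, the Laplace transform of $U$ is $\hat U(s)=(s-\A)^{-1}U_0+\hat f(s)\D(s)$. This is the function \eqref{gen} with $v(0)=\hat f(s)$ and $v'(0)=g(s)$, so it continues meromorphically to $\mathbb C$. Since $U(t)=e^{(t-T)\A}U(T)$ for $t\ge T$, we have
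\[
Z(s):=e^{sT}\Big(\hat U(s)-\int_0^Te^{-st}U(t)\,dt\Big)=(s-\A)^{-1}U(T)
\]
for large $\re s$, and hence wherever $S(s)\ne0$. As $k^{-1}\sinh kx$ is never the zero element of $X$, the function $Z$ is entire if and only if $g$ is.

If $U(T)=0$, then $Z=0$ and $g$ is entire. Conversely, let $g$ be entire. As a quotient of entire functions of finite order, it has finite order, and so does $Z$. Moreover, $Z(s)=O(1/|s|)$ in every sector $|\arg s|\le\pi-\varepsilon$. For small $\varepsilon$, the Phragm\'en--Lindel\"of principle bounds $Z$ in the remaining sector. By Liouville's theorem $Z=0$, and so $U(T)=0$.
\end{proof}

Consider the condition
\begin{equation}\label{H}\tag{H}
(b,d+m)\ne(0,0),\quad\text{and there is no }k\in\mathbb C\setminus\{0\}\text{ with }\Phi(k)=\Phi(-k)=0.
\end{equation}
By \eqref{CS}, it says that $C$ and $S$ have no common zero.

\begin{lemma}\label{lem:H}
If \eqref{sys} is null controllable in some time, then \eqref{H} holds.
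\end{lemma}

\begin{proof}
Suppose that $C(s_0)=S(s_0)=0$. By Lemma~\ref{lem:ent}, $R(s_0)=0$ for every $U_0$. If $a\ne0$, this is false for $U_0=(0,1)$. If $a=0$, pick $v\in H^2(\Omega)$ with $\ell(v)\ne0$, which is possible because $S\not\equiv0$. For $u_0=v''-s_0v$, the difference $v-V_{s_0}u_0$ solves $w''=s_0w$, so $\ell$ vanishes on it. Hence $R(s_0)=\ell(v)\ne0$, a contradiction.
\end{proof}

Let $\Pi=\{\re s<\sigma\}$, let $L=\partial\Pi$ be oriented upwards, and let $\Ha^p$ be the Hardy spaces of $\Pi$; see \cite{Ga07} for their standard properties. Put $h(s)=e^{sT}R(s)$. We say that $F$ solves the B\'ezout equation if
\begin{equation}\label{bez}
CF+SG=h\qquad\text{with $F$ and $G$ holomorphic in }\Pi.
\end{equation}

\begin{proposition}\label{prop:hardy}
The datum $U_0$ has a null control if and only if \eqref{bez} has a solution $F\in\Ha^2$. If $f$ is a null control, one may take $F=e^{sT}\hat f$, and then $\|F\|_{\Ha^2}\le K\|f\|_{L^2}$.
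\end{proposition}

\begin{proof}
The direct part follows from Lemma~\ref{lem:ent}, since $e^{sT}\hat f(s)=\int_0^Te^{st}f(T-t)\,dt$.

Conversely, let $F\in\Ha^2$ solve \eqref{bez}. Then $F(s)=\int_0^\infty e^{st}\theta(t)\,dt$ with $e^{\sigma t}\theta\in L^2(0,\infty)$. The tail $F_1(s)=\int_T^\infty e^{st}\theta(t)\,dt$ satisfies $|F_1(s)|\le Ke^{T\re s}$ for $\re s\le\sigma-1$. We shall replace it by a function coming from $(0,T/2)$.

Choose a function $\eta\in C_c^\infty(0,T/2)$ of Gevrey order $4/3$ and of integral $1$. Then $M(z)=\int e^{zt}\eta(t)\,dt$ satisfies
\[
M(0)=1,\qquad|M(z)|\le K\exp\big(\tfrac T2(\re z)_+-|z|^{2/3}\big).
\]
Let $\chi$ be smooth and bounded, with bounded gradient, equal to $1$ on $\Sigma_{\sigma-2}$ and to $0$ outside $\Sigma_{\sigma-1}$. With $dA$ the area measure, define
\[
J(s)=\frac1\pi\int_{\mathbb C}\frac{F_1(\zeta)\,\bar\partial\chi(\zeta)}{S(\zeta)}\,\frac{M(s-\zeta)}{s-\zeta}\,dA(\zeta),\qquad F_2=\chi F_1-SJ.
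\]
On the support of $\nabla\chi$ we have $|S|\ge c$, $|F_1(\zeta)|\le Ke^{-T|\re\zeta|}$ and $|\zeta|\le K(1+|\re\zeta|)$. The integrand is therefore at most
\[
K\exp\big(\tfrac T2(\re s)_+-|s|^{2/3}\big)\,\frac{e^{-c|\zeta|}}{|s-\zeta|}.
\]
Since $(M(z)-1)/z$ is entire, $\bar\partial J=F_1\bar\partial\chi/S$. Hence $F_2$ is entire. As $|S(s)|\le Ke^{K|s|^{1/2}}$ and $\chi F_1$ decays exponentially, we get
\[
|F_2(s)|\le K(1+|s|)^{-2}e^{\frac T2(\re s)_+}.
\]
By the Paley--Wiener theorem, $F_2(s)=\int_0^Te^{st}\theta_2(t)\,dt$ with $\theta_2\in L^2(0,T)$.

Set $f(T-t)=\theta(t)+\theta_2(t)$ for $0<t<T$, so that $e^{sT}\hat f=F-F_1+F_2$. In $\Sigma_{\sigma-2}$, which contains the zeros of $S$, the function $J$ is holomorphic and $e^{sT}\hat f=F-SJ$. Thus $(R-C\hat f)/S$ has no pole, and Lemma~\ref{lem:ent} applies.
\end{proof}

We now solve \eqref{bez}. Set $S^\#(s)=S(2\sigma-s)$ and $B=S/S^\#$. The function $S$ is real on $\mathbb R$ and has order at most $1/2$. By Hadamard's factorization theorem, $B$ is the Blaschke product of $\Pi$ formed with the zeros of $S$. For real $\xi$, we put
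\[
\psi(\xi)=|\Phi(i\xi)|,\qquad\gamma(\xi)=\xi^2e^{-T\xi^2}R(-\xi^2)S(2\sigma+\xi^2).
\]
The product $R(-\xi^2)S(2\sigma+\xi^2)$ is entire of exponential type in $\xi$. By Cauchy's estimates,
\begin{equation}\label{gam}
|\gamma(\xi)|+|\gamma'(\xi)|\le Ke^{-3T\xi^2/4}.
\end{equation}

\begin{proposition}\label{prop:expl}
Assume \eqref{H}, and assume that for some $\rho\ge1$,
\begin{equation}\label{low}
|\Phi(k)|\ge ce^{-K|k|^2}\qquad\text{for }\re k\ge0,\ |k|\ge\rho.
\end{equation}
Take $\sigma$ so large that $\Sigma_{\sigma-2}$ contains the disc $|s|\le4\rho^2$. Let $U_0\in H$ be such that
\begin{equation}\label{conv}
\int_{2\rho}^\infty\frac{|\gamma(\xi)|}{\xi^2\psi(\xi)^2}\,d\xi<\infty.
\end{equation}
\begin{itemize}
\item[(i)] If $\displaystyle Q(s)=\int_{2\rho}^\infty\frac{\gamma(\xi)}{\psi(\xi)^2}\frac{d\xi}{s+\xi^2}$ belongs to $L^2(L)$, then $U_0$ has a null control.
\item[(ii)] If $U_0$ has a null control, then there is $K$, depending on $U_0$, such that
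\[
\Big|\int_{2\rho}^\infty\varphi(-\xi^2)\frac{\gamma(\xi)}{\psi(\xi)^2}\,d\xi\Big|\le K\|\varphi\|_{\Ha^2}\qquad\text{for all }\varphi\in\Ha^1\cap\Ha^2.
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{A non-holomorphic solution.} By \eqref{H} and Hermite interpolation, there is a polynomial $F^1$ such that $G^1=(h-CF^1)/S$ is holomorphic in the disc $|s|<4\rho^2$. Let $\chi$ be smooth, compactly supported in this disc, and equal to $1$ near $\{|s|\le\rho^2\}$. Off the negative axis, let $k$ be the principal square root of $s$ and $E=C+kS=e^k\Phi(k)$. The functions
\[
F^0=\chi F^1+(1-\chi)\frac hE,\qquad G^0=\chi G^1+(1-\chi)\frac{kh}E
\]
are locally bounded by \eqref{low}, and $CF^0+SG^0=h$.

We compute their $\bar\partial$-derivatives as distributions. First,
\[
F^1-\frac hE=S\,\frac{kF^1-G^1}{E},\qquad G^1-\frac{kh}E=-C\,\frac{kF^1-G^1}{E}.
\]
Second, at $s=-\xi^2\pm i0$ with $\xi>0$, we have $k=\pm i\xi$, and $C^2+\xi^2S^2=\psi(\xi)^2$. The jumps of $1/E$ and $k/E$ (upper value minus lower value) are thus $-2i\xi S/\psi^2$ and $2i\xi C/\psi^2$. A jump across the real axis contributes $i/2$ times its value, times the length measure $2\xi\,d\xi$. Hence
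\[
\bar\partial F^0=S\mu,\qquad\bar\partial G^0=-C\mu,\qquad\mu=\frac{kF^1-G^1}{E}\,\bar\partial\chi\,dA+(1-\chi)\frac{2\xi^2h}{\psi(\xi)^2}\,d\xi,
\]
where the last term is carried by the points $s=-\xi^2$. The measure $\tilde\mu=S^\#\mu/\pi$ is the sum of $\frac2\pi\gamma\psi^{-2}d\xi$, restricted to $\xi\ge2\rho$, and of a finite measure carried by $\{|s|\le4\rho^2\}$. By \eqref{conv}, $\int(1+|\zeta|)^{-1}d|\tilde\mu|(\zeta)<\infty$.

\emph{A bounded holomorphic solution.} Define
\begin{equation}\label{formula}
P(s)=\int\frac{d\tilde\mu(\zeta)}{s-\zeta},\qquad F=F^0-BP,\qquad G=G^0+\frac{C}{S^\#}P.
\end{equation}
Then $\bar\partial P=S^\#\mu$, so $\bar\partial F=\bar\partial G=0$ in $\Pi$. Also $CF+SG=h$. By Weyl's lemma, $F$ solves \eqref{bez}.

On $\overline\Pi\setminus\Sigma_{\sigma-1}$, we have $|F^0(s)|\le K|s|^{-3/4}$ by \eqref{est2}. There, $P$ is bounded and continuous, because $|s-\zeta|\ge c(1+|\zeta|)$ for $\zeta$ in the support of $\tilde\mu$. So $F$ is bounded on this set and continuous up to $L$. For $s\in\Sigma_{\sigma-1}$, consider the disc of radius $1/2$ about $s$. On it, $|F^0|\le Ke^{K|s|}$ by \eqref{low}, and the integral of $|P|$ is at most
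\[
K\int\frac{d|\tilde\mu|(\zeta)}{1+|s-\zeta|}\le K(1+|s|).
\]
The mean value property gives $|F(s)|\le Ke^{K|s|}$. The sector $\Sigma_{\sigma-1}$ has opening $\pi/2$, so the Phragm\'en--Lindel\"of principle shows that $F\in\Ha^\infty$.

\emph{Proof of} (i). On $L$ we have $F^0\in L^2$, $|B|=1$ and $P=\frac2\pi Q+O(1/|s|)$. Thus the bounded function $F$ has boundary values in $L^2(L)$, and so $F\in\Ha^2$. Proposition~\ref{prop:hardy} gives a null control.

\emph{Proof of} (ii). Let $\tilde F\in\Ha^2$ solve \eqref{bez}. By \eqref{H}, $\tilde F-F$ vanishes at the zeros of $S$, with multiplicities. Hence $(\tilde F-F)\varphi/B\in\Ha^1$, and its integral over $L$ is zero. By Cauchy's formula and Fubini's theorem,
\[
\int\varphi\,d\tilde\mu=\frac1{2\pi i}\int_LP\varphi\,ds=\frac1{2\pi i}\int_L\frac{F^0-\tilde F}{B}\,\varphi\,ds.
\]
The right-hand side is at most $K\|\varphi\|_{\Ha^2}$ in modulus, and so is the contribution of the compactly supported part of $\tilde\mu$.
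\end{proof}

This settles the conditions with a local term.

\begin{theorem}\label{thm1}
Assume {\rm(C1)}. If \eqref{H} holds, then \eqref{sys} is null controllable in every time $T>0$. If \eqref{H} fails, it is null controllable in no time.
\end{theorem}

\begin{proof}
The second statement is Lemma~\ref{lem:H}. By Lemma~\ref{lem:est}, there is $\rho\ge1$ such that $|\Phi(k)|\ge c$ for $\re k\ge0$ and $|k|\ge\rho$. So \eqref{low} holds, and \eqref{gam} shows that $\gamma/\psi^2$ is integrable on $[2\rho,\infty)$. Hence \eqref{conv} holds and $Q(s)=O(1/|s|)$ on $L$. We conclude by Proposition~\ref{prop:expl}(i).
\end{proof}

\begin{remark}
Since $e^{t\A}X\subset H$ for $t>0$, null controllability in every time extends to data in $X$. This includes the rougher data considered in \cite{CIMO}.
\end{remark}

\section{Pure jump conditions}\label{sec4}
In this section we assume (C2), so that $m>0$. For $w>0$ and $\xi\ge1$, set
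\[
\bar\nu(w)=\nu(\{y>w\}),\qquad N(\xi)=1+\Big(\int_{1/\xi}^1\bar\nu(w)^2dw\Big)^{1/2},\qquad W(\xi)=\frac{\Phi(\xi)N(\xi)}{\xi}\,e^{\xi-T\xi^2}.
\]
Our aim is to show that null controllability in time $T$ is equivalent to $\psi\ge cW$ on $[1,\infty)$. From $\bar\nu(w)\le m/w$ we obtain $N(\xi)\le1+m\sqrt\xi$ and $|N(\xi)-N(\xi')|\le m|\xi-\xi'|^{1/2}$. Also $\Phi(1)\le\Phi(\xi)\le m\xi$ and $0<\Phi'(\xi)\le m$. Consequently,
\begin{equation}\label{slow}
W(\xi')\asymp W(\xi)\qquad\text{when }\xi,\xi'\ge1,\ |\xi-\xi'|\le1/\xi.
\end{equation}

\subsection{Resonant frequencies}
The function $\Lambda(\xi)=\int|1-e^{-i\xi y}|\,\nu(dy)$ is even and subadditive, and $\psi\le\Lambda$.

\begin{lemma}\label{lem:zero}
Let $\xi\ge1$.
\begin{itemize}
\item[(i)] We have $\Lambda(\xi)\le2\psi(\xi)+3(2m\xi\psi(\xi))^{1/2}$.
\item[(ii)] If $\Lambda(\xi)\le m/20$, then $|\Phi'(k)-m|\le m/2$ on the disc $|k-i\xi|\le1/3$. In this disc, $\Phi$ has exactly one zero $\kappa$. It satisfies $|\kappa-i\xi|\le2\psi(\xi)/m$, and $|\Phi(k)|\asymp|k-\kappa|$ on the disc, with constants depending only on $m$.
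\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\int|1-e^{-i\xi y}|^2\nu(dy)=2\re\Phi(i\xi)\le2\psi(\xi)$ and $\bar\nu(1/\xi)\le m\xi$. By the Cauchy--Schwarz inequality, the part $\Lambda_1$ of $\Lambda(\xi)$ coming from $y>1/\xi$ is at most $(2m\xi\psi(\xi))^{1/2}$. For $y\le1/\xi$ we have $|1-e^{-i\xi y}|\le2\sin\xi y$. Moreover,
\[
\int_{y\le1/\xi}\sin(\xi y)\,\nu(dy)\le\im\Phi(i\xi)+\Lambda_1\le\psi(\xi)+\Lambda_1.
\]
Hence $\Lambda(\xi)\le2\psi(\xi)+3\Lambda_1$.

(ii) For $|z|\le1/3$,
\[
|\Phi'(i\xi+z)-m|\le\int y\,|e^{-zy}-1|\,\nu(dy)+e^{1/3}\Lambda(\xi)\le\Big(e^{1/3}-1+\frac{e^{1/3}}{20}\Big)m\le\frac m2.
\]
So $k\mapsto k-\Phi(k)/m$ is $\frac12$-Lipschitz on the disc. It maps the concentric disc of radius $2\psi(\xi)/m\le1/10$ into itself. Its fixed point is $\kappa$, and the other claims follow.
\end{proof}

A complex zero of $\Phi$ close to the imaginary axis gives a datum that is expensive to control.

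\begin{lemma}\label{lem:nec}
If \eqref{sys} is null controllable in time $T$, then
\begin{equation}\label{weak}
\psi(\xi)\ge c\,W(\xi)/N(\xi)\qquad\text{for }\xi\ge1.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:H}, \eqref{H} holds. Since $\Phi(-i\xi)=\overline{\Phi(i\xi)}$, this gives $\psi>0$ on $(0,\infty)$. It therefore suffices to consider large $\xi$ with $\psi(\xi)\le\xi^{-2}$. Then Lemma~\ref{lem:zero} provides a zero $\kappa$ of $\Phi$ with $|\kappa-i\xi|\le K\psi(\xi)$. In particular, $s_0:=\kappa^2=-\xi^2+O(1/\xi)$.

Take $u_0=e^{\kappa x}$, so that $\|u_0\|_{L^2}\le2$ and $\ell(u_0)=0$. The function $u_0/(s-s_0)$ solves \eqref{res}, and \eqref{gen} gives $(s-s_0)R=C+\kappa S$. By the closed graph theorem, the minimal norm null control depends boundedly on the datum. Hence \eqref{bez} has a solution with $\|F\|_{\Ha^2}\le K$, where $K$ does not depend on $\xi$. Multiplying \eqref{bez} by $s-s_0$, we obtain
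\[
C\big(e^{sT}-(s-s_0)F\big)=S\big((s-s_0)G-\kappa e^{sT}\big).
\]
By \eqref{H}, the function
\[
Y(s)=\frac{e^{sT}-(s-s_0)F(s)}{s-(2\sigma-\bar s_0)}
\]
vanishes at the zeros of $S$, with multiplicities. Its norm in $\Ha^2$ is at most $K$, and so is that of $Y/B$. Evaluating at $s_0$, we find
\[
c\,\xi^{-2}e^{-T\xi^2}\le|Y(s_0)|\le K\xi^{-1}|B(s_0)|.
\]
By \eqref{CS}, $2\kappa S(s_0)=-e^{-\kappa}\Phi(-\kappa)$. By Lemma~\ref{lem:zero}(ii),
\[
|\Phi(-\kappa)|=|\Phi(-\bar\kappa)|\le K|\re\kappa|\le K\psi(\xi).
\]
Finally, \eqref{est1} gives $|S^\#(s_0)|\asymp\xi^{-1}e^\xi\Phi(\xi)$. Thus $|B(s_0)|\le K\psi(\xi)e^{-\xi}/\Phi(\xi)$, and \eqref{weak} follows.
\end{proof}

\begin{lemma}\label{lem:lac}
Assume \eqref{weak}. There is an increasing sequence $\xi_j\ge5$, possibly finite or empty, such that, with $I_j=[\xi_j-\frac15,\xi_j+\frac15]$:
\begin{itemize}
\item[(a)] $\psi(\xi)\asymp\psi(\xi_j)+|\xi-\xi_j|$ on $I_j$, uniformly in $j$;
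\item[(b)] $\Lambda(\xi_j)\le e^{-T\xi_j^2/9}$;
\item[(c)] $\xi_{j+1}\ge\frac54\xi_j$;
\item[(d)] $\psi(\xi)\ge ce^{-T\xi^2/4}$ for all $\xi\ge1$ outside $\bigcup_jI_j$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0<\xi\le1$ we have $\psi(\xi)\ge\im\Phi(i\xi)\ge m\xi/2$. Together with \eqref{weak}, this gives
\begin{equation}\label{rough}
\psi>0\ \text{ on }(0,\infty),\qquad\psi(\xi)\ge ce^{-T\xi^2}\quad\text{for }\xi\ge1/5.
\end{equation}
Let $\xi_*$ be large. For each $\xi\ge\xi_*$ with $\psi(\xi)\le e^{-T\xi^2/4}$, Lemma~\ref{lem:zero} gives a zero of $\Phi$ within distance $Ke^{-T\xi^2/4}$ of $i\xi$. Two distinct zeros obtained in this way have imaginary parts at least $1/5$ apart, since otherwise they would lie in the same disc of Lemma~\ref{lem:zero}(ii). List them as $\kappa_j$, with $\xi_j=\im\kappa_j$ increasing. Then (d) holds by construction and by \eqref{rough}.

On $I_j$ we have $\psi(\xi)\asymp|i\xi-\kappa_j|$. This gives (a), and also $\psi(\xi_j)\le Ke^{-T\xi_j^2/4}$. Property (b) then follows from Lemma~\ref{lem:zero}(i), if $\xi_*$ is large. Finally, \eqref{rough} and the subadditivity of $\Lambda$ yield
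\[
ce^{-T(\xi_{j+1}-\xi_j)^2}\le\psi(\xi_{j+1}-\xi_j)\le\Lambda(\xi_j)+\Lambda(\xi_{j+1})\le2e^{-T\xi_j^2/9}.
\]
Hence $(\xi_{j+1}-\xi_j)^2\ge\xi_j^2/9-K$, with $K$ independent of $\xi_*$. For large $\xi_*$, this implies (c).
\end{proof}

The next lemma accounts for the factor $N$ in the weight.

\begin{lemma}\label{lem:bessel}
Assume \eqref{weak}, and define linear forms on $L^2(\Omega)$ by $R_j(u_0)=\xi_jR(-\xi_j^2)/N(\xi_j)$. Then $\sum_j|R_j(u_0)|^2\le K\|u_0\|_{L^2}^2$, and $\|R_j\|\ge c$ for all large $j$.
\end{lemma}

\begin{proof}
We may assume that the sequence is infinite and consider only large $j$. By the definition of $R$,
\[
\xi_jR(-\xi_j^2)=\int_0^1r_j(w)u_0(1-w)\,dw,\qquad r_j(w)=\int\big[\sin(\xi_jw)-\sin\big(\xi_j(w-y)_+\big)\big]\nu(dy).
\]
Put $\epsilon=2\pi/\xi_j$, and let $y^*$ be the point of $\epsilon\mathbb Z$ nearest to $y$, with ties rounded down. If $y$ is replaced by $y^*$, the bracket becomes $\sin(\xi_jw)\mathbf 1_{\{w<y^*\}}$. So $r_j$ is replaced by the function on $(0,\infty)$ given by
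\[
\tilde r_j(w)=\bar\nu\big((n+\tfrac12)\epsilon\big)\sin(\xi_jw),\qquad n\epsilon\le w<(n+1)\epsilon,\quad n\ge0.
\]
The error is uniformly at most $\xi_j\int|y-y^*|\,\nu(dy)\le\frac\pi2\Lambda(\xi_j)$. Moreover, $\tilde r_j$ is supported in $[0,2]$, and $|r_j(w)|\le\Lambda(\xi_j)$ for $w>1$. Therefore
\begin{equation}\label{err}
\|r_j\mathbf 1_{(0,1)}-\tilde r_j\|_{L^2(0,\infty)}\le K\Lambda(\xi_j),
\end{equation}
and these errors are square summable by Lemma~\ref{lem:lac}(b),(c).

As $\bar\nu$ is nonincreasing,
\[
\|\tilde r_j\|^2=\frac\epsilon2\sum_{n\ge0}\bar\nu\big((n+\tfrac12)\epsilon\big)^2\asymp\frac{\bar\nu(\pi/\xi_j)^2}{\xi_j}+\int_{\pi/\xi_j}^1\bar\nu(w)^2dw.
\]
For $1/\xi_j\le y\le\pi/\xi_j$ we have $|1-e^{-i\xi_jy}|\ge1/2$. On this interval, $\bar\nu$ thus lies between $\bar\nu(\pi/\xi_j)$ and $\bar\nu(\pi/\xi_j)+2\Lambda(\xi_j)$. Since $\bar\nu\not\equiv0$, we conclude that $\|\tilde r_j\|\asymp N(\xi_j)$. With \eqref{err}, this gives $\|R_j\|\ge c$.

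The function $\tilde r_j$ vanishes at the ends of each cell $[n\epsilon,(n+1)\epsilon]$ and has mean zero on it. Hence $\tilde r_j\in H^1(0,\infty)$ with $\|\tilde r_j'\|=\xi_j\|\tilde r_j\|$. On the same cell, its primitive vanishing at $0$ equals $\xi_j^{-1}\bar\nu((n+\frac12)\epsilon)(1-\cos\xi_jw)$, so this primitive has norm $\sqrt3\,\xi_j^{-1}\|\tilde r_j\|$. For $i<j$, an integration by parts gives
\[
|\langle\tilde r_i,\tilde r_j\rangle|\le\sqrt3\,\frac{\xi_i}{\xi_j}\,\|\tilde r_i\|\,\|\tilde r_j\|\le K(4/5)^{j-i}N(\xi_i)N(\xi_j).
\]
By Schur's test, the Gram matrix of the functions $\tilde r_j/N(\xi_j)$ is bounded on $\ell^2$. Together with \eqref{err}, this proves the first claim.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{thm2}
Assume {\rm(C2)} and let $T>0$. System \eqref{sys} is null controllable in time $T$ if and only if
\begin{equation}\label{crit}
\inf_{\xi\ge1}\ \frac{\xi\,e^{T\xi^2-\xi}\,|\Phi(i\xi)|}{\Phi(\xi)N(\xi)}>0.
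\end{equation}
If $\nu$ is finite, this is equivalent to
\begin{equation}\label{critfin}
\inf_{\xi\ge1}\ \xi\,e^{T\xi^2-\xi}\int(1-\cos\xi y)\,\nu(dy)>0.
\end{equation}
In particular, for any $\nu$, the system is null controllable if $T>T_0$ and is not if $T<T_0$, where
\[
T_0=\limsup_{\xi\to+\infty}\frac{-\log|\Phi(i\xi)|}{\xi^2}\in[0,\infty],\qquad-\log0:=+\infty.
\]
\end{theorem}

\begin{proof}
Condition \eqref{crit} says that $\psi\ge cW$. It implies \eqref{weak}, because $N\ge1$. Null controllability also implies \eqref{weak}, by Lemma~\ref{lem:nec}. To prove that the two are equivalent, we may therefore assume \eqref{weak}.

\emph{Step 1: Proposition~\ref{prop:expl} applies with $\rho=2$.} Let $k=r+i\xi$ with $r\ge0$. By \eqref{pos}, $|\Phi(k)|\ge\frac m2\min(1,r)$. Since $|\Phi'|\le m$ on the right half-plane, we also have
\[
\psi(\xi)\le|\Phi(k)|+mr\le3|\Phi(k)|\qquad\text{if }r\le1.
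\]
With \eqref{rough}, these bounds give \eqref{low} for $\rho=2$. They also show that $\Phi(k)\neq0$ for $k\ne0$ with $\re k\ge0$. As $m>0$, \eqref{H} holds. We take $\sigma$ as in Proposition~\ref{prop:expl}.

Fix $u_0$ and set $c_j=\gamma(\xi_j)\int_{I_j}\psi^{-2}d\xi$. By Lemma~\ref{lem:lac}(a) and \eqref{rough},
\[
\int_{I_j}\frac{d\xi}{\psi(\xi)^2}\asymp\frac1{\psi(\xi_j)},\qquad\int_{I_j}\frac{|\xi-\xi_j|}{\psi(\xi)^2}\,d\xi\le K\Big(1+\log\frac1{\psi(\xi_j)}\Big)\le K\xi_j^2.
\]
The first estimate and $|S(2\sigma+\xi^2)|\asymp\xi^{-1}e^\xi\Phi(\xi)$ give
\begin{equation}\label{cj}
\frac{|c_j|}{\xi_j}\asymp\frac{W(\xi_j)}{\psi(\xi_j)}\,|R_j(u_0)|,
\end{equation}
with constants independent of $j$ and $u_0$. The second estimate, \eqref{gam} and Lemma~\ref{lem:lac}(d) give, for every $C^1$ function $\phi$ on $[4,\infty)$,
\begin{equation}\label{rem}
\int_{[4,\infty)\setminus\bigcup I_j}\frac{|\phi\gamma|}{\psi^2}\,d\xi+\sum_j\int_{I_j}\frac{|(\phi\gamma)(\xi)-(\phi\gamma)(\xi_j)|}{\psi(\xi)^2}\,d\xi\le K\big(\|\phi\|_\infty+\|\phi'\|_\infty\big).
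\end{equation}
Here $K$ depends on $u_0$. By \eqref{weak} and \eqref{cj}, $|c_j|\le K\xi_jN(\xi_j)\le K\xi_j^{3/2}$. So $\sum_j|c_j|\xi_j^{-2}<\infty$ by lacunarity, and \eqref{rem} with $\phi=\xi^{-2}$ proves \eqref{conv}.

\emph{Step 2: sufficiency.} Assume \eqref{crit}. By \eqref{cj} and Lemma~\ref{lem:bessel}, $\sum_j|c_j|^2\xi_j^{-2}<\infty$. For $s\in L$, we apply \eqref{rem} to $\phi(\xi)=1/(s+\xi^2)$ and get
\[
Q(s)=\sum_j\frac{c_j}{s+\xi_j^2}+O\Big(\frac1{|s|}\Big).
\]
The Gram matrix of the functions $\xi_j/(s+\xi_j^2)$ in $L^2(L)$ has entries
\[
\frac{2\pi\xi_i\xi_j}{2\sigma+\xi_i^2+\xi_j^2}\le2\pi(4/5)^{|i-j|},
\]
so it is bounded on $\ell^2$. Hence $Q\in L^2(L)$, and $u_0$ has a null control by Proposition~\ref{prop:expl}(i).

\emph{Step 3: necessity.} Assume null controllability in time $T$. With $\lambda_j=\sigma+\xi_j^2$ and $z=\sigma-s$, let
\[
\varphi_j(s)=\frac{\lambda_j^2}{(\lambda_j+z)^2}\prod_{i\ne j}\frac{\lambda_i-z}{\lambda_i+z}.
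\]
Then $\varphi_j\in\Ha^1\cap\Ha^2$ and $\|\varphi_j\|_{\Ha^2}\le K\xi_j$. We have $\varphi_j(-\xi_i^2)=0$ for $i\neq j$. Also $|\varphi_j(-\xi_j^2)|\ge c$, because $\inf_i\lambda_{i+1}/\lambda_i>1$. Since $|\varphi_j|\le1$ in $\Pi$, Cauchy's estimates show that the functions $\phi(\xi)=\varphi_j(-\xi^2)$ and their derivatives are uniformly bounded.

Proposition~\ref{prop:expl}(ii) and \eqref{rem} now give $\sup_j|c_j|/\xi_j<\infty$, for every $u_0\in L^2(\Omega)$. By \eqref{cj} and the uniform boundedness principle, the sequence $W(\xi_j)\|R_j\|/\psi(\xi_j)$ is bounded. Lemma~\ref{lem:bessel} then yields $\psi(\xi_j)\ge cW(\xi_j)$ for all $j$.

To obtain \eqref{crit}, it suffices to consider large $\xi$ with $\psi(\xi)\le W(\xi)$. By Lemma~\ref{lem:lac}(d), such a $\xi$ lies in some $I_j$. By Lemma~\ref{lem:lac}(a), $|\xi-\xi_j|\le KW(\xi)\le1/\xi$ and $\psi(\xi)\ge c\psi(\xi_j)$. So $\psi(\xi)\ge cW(\xi)$, by \eqref{slow}.

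\emph{Step 4: finite measures.} If $\nu$ is finite, then $\Phi(\xi)N(\xi)\asymp1$, and \eqref{critfin} says that $\psi_0(\xi):=\re\Phi(i\xi)\ge cW(\xi)$. This implies \eqref{crit}. Conversely, assume \eqref{crit}. The Cauchy--Schwarz inequality gives $\psi\le\Lambda\le K\psi_0^{1/2}$. So $\psi_0>0$ on $[1,\infty)$, and it suffices to consider large $\xi$ with $\psi_0(\xi)\le W(\xi)$.

By Lemma~\ref{lem:zero}(ii), the function $t\mapsto\im\Phi(it)$ has derivative at least $m/2$ on $[\xi-\frac13,\xi+\frac13]$. It therefore vanishes at some $\xi'$ with $|\xi'-\xi|\le K\psi_0(\xi)^{1/2}\le1/\xi$. The function $(2\psi_0(t))^{1/2}=\|1-e^{-ity}\|_{L^2(\nu)}$ is Lipschitz in $t$. Using \eqref{slow}, we obtain
\[
cW(\xi)\le\psi(\xi')=\psi_0(\xi')\le K\psi_0(\xi).
\]

\emph{Step 5: the minimal time.} We have $T_0\ge0$, since $\psi(\xi)\le m\xi$. If $\psi(\xi)=0$ for some $\xi>0$, then $e^{-i\xi y}=1$ for $\nu$-almost every $y$. In that case $\psi$ vanishes at all multiples of $\xi$, so $T_0=\infty$ and \eqref{crit} fails. Otherwise $\psi>0$ on $[1,\infty)$, and the claim follows from $\log W(\xi)=-T\xi^2+O(\xi)$.
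\end{proof}

\section{Examples}\label{sec5}

\subsection{Conditions with a local term}
Let $\vartheta=\max_{x>0}(-\sin x)/x=0.2172\ldots$, and let $x_0=4.49\ldots$ be the point where the maximum is attained.

\begin{corollary}\label{cor1}
System \eqref{sys} is null controllable in every time $T>0$ in each of the following cases:
\begin{itemize}
\item[(i)] $\nu=0$ and $d\ne0$, with $a,b$ arbitrary;
\item[(ii)] $a=0$, $d\ge0\ge b$ and $(b,d)\ne(0,0)$, with $\nu$ arbitrary;
\item[(iii)] $a\ge0$ and $d>\vartheta m$, with $b$ arbitrary.
\end{itemize}
The constant $\vartheta$ is optimal: if $\nu$ is a nonzero point mass, $d=\vartheta m$ and $b=0$, then there is $a>0$ for which \eqref{sys} is null controllable in no time.
\end{corollary}

\begin{proof}
We check \eqref{H}. In all three cases, $(b,d+m)\ne(0,0)$. By symmetry, we need only consider $k=r+i\xi\ne0$ with $r\ge0$.

In case (i), $\Phi(k)-\Phi(-k)=2dk\ne0$.

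In case (ii), $\re\Phi(k)=0$ forces $b=0$, hence $d>0$ and $r=0$, and it forces $e^{-i\xi y}=1$ for $\nu$-almost every $y$. Then $\Phi(k)=id\xi\ne0$.

In case (iii), if $\xi\ne0$, then
\[
\frac{\im\Phi(k)}{\xi}=2ar+d+\int e^{-ry}\,\frac{\sin\xi y}{\xi}\,\nu(dy)\ge d-\vartheta m>0.
\]
If $\xi=0$, then $\Phi(r)-\Phi(-r)=2dr+2\int\sinh(ry)\,\nu(dy)>0$.

For the last claim, write $\nu=(m/y)\delta_y$, and take $\xi=x_0/y$ and $a=m(1-\cos x_0)/(y\xi^2)$. Then $\Phi(\pm i\xi)=0$, so \eqref{H} fails.
\end{proof}

Thus, without jumps, the hypothesis $ad>0$ of \cite{CIMO} can be weakened to $d\ne0$. With a single jump length, it is no longer sufficient.

\subsection{Two jump lengths}
For $0<\alpha<1$, consider the boundary condition
\begin{equation}\label{two}
u(1,t)=\tfrac12\,u\big(\tfrac12,t\big)+\tfrac12\,u\big(1-\tfrac\alpha2,t\big),
\end{equation}
which is case (C2) with $\nu=\frac12(\delta_{1/2}+\delta_{\alpha/2})$.

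\begin{corollary}\label{cor2}
If $\alpha$ is rational, the system with condition \eqref{two} is null controllable in no time. If $\alpha$ is irrational and $q_n$ are the denominators of its convergents, the system is null controllable in time $T$ if and only if
\begin{equation}\label{cf}
\sup_n\ q_{n+1}\,q_n^{-1/2}\exp\big(2\pi q_n-8\pi^2Tq_n^2\big)<\infty.
\end{equation}
For each $\tau\in(0,\infty)$, there are two values of $\alpha$ with $T_0=\tau$ such that null controllability in time $\tau$ holds for the first and fails for the second.
\end{corollary}

\begin{proof}
Let $\|\cdot\|$ denote the distance to $\mathbb Z$. Write $\xi=4\pi x$, and let $q$ be an integer nearest to $x$. Then
\[
\int(1-\cos\xi y)\,\nu(dy)=\sin^2(\pi x)+\sin^2(\pi\alpha x)\asymp|x-q|^2+\|q\alpha\|^2.
\]
For rational $\alpha$ this vanishes at some integer $x\ge1$, and \eqref{critfin} fails.

Let $\alpha$ be irrational. In \eqref{critfin}, only large $\xi$ with $|x-q|^2\le W(\xi)$ matter, and for these $W(\xi)\asymp W(4\pi q)$ by \eqref{slow}. So \eqref{critfin} is equivalent to
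\[
\inf_{q\ge1}\ \|q\alpha\|\,q^{1/2}\exp\big(8\pi^2Tq^2-2\pi q\big)>0.
\]
The factor multiplying $\|q\alpha\|$ is increasing for large $q$. For large $n$ we also have $\|q\alpha\|\ge\|q_n\alpha\|\asymp1/q_{n+1}$ whenever $q_n\le q<q_{n+1}$, see \cite{Kh64}. This gives \eqref{cf}.

Finally, fix $r\in\{0,7\}$, and define $\alpha$ recursively by taking $\lceil1+\exp(8\pi^2\tau q_n^2-rq_n)\rceil$ as its $(n+1)$-th partial quotient. Then $q_{n+1}\asymp q_n\exp(8\pi^2\tau q_n^2-rq_n)$ for large $n$, so $T_0=\tau$. At $T=\tau$, the terms in \eqref{cf} are of order $q_n^{1/2}e^{(2\pi-r)q_n}$. They are bounded for $r=7$ and unbounded for $r=0$.
\end{proof}

\subsection{Other jump measures}
We remain in case (C2).
\begin{itemize}
\item If $\nu$ is carried by a lattice $\epsilon\mathbb Z$, in particular if it is a point mass, then $\Phi(2\pi i/\epsilon)=0$. The system is null controllable in no time.
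\item If $\nu$ has a nonzero absolutely continuous part, then $\inf_{\xi\ge1}\re\Phi(i\xi)>0$ by the Riemann--Lebesgue lemma. The system is null controllable in every time.
\item Infinite total mass does not guarantee controllability. Let $\nu=\sum_j\delta_{1/n_j}$, where the positive integers $n_j$ satisfy $n_j\mid n_{j+1}$ and $n_{j+1}\ge e^{n_j^3}$. Then \eqref{H} holds, because $\nu$ is not carried by a lattice. But $\psi(2\pi n_j)\le2\pi n_j\sum_{i>j}1/n_i\le Kn_je^{-n_j^3}$, so $T_0=\infty$.
\end{itemize}

\section{Conclusion}\label{sec6}
We have determined, for every Feller--Wentzell condition and every $T>0$, whether the heat equation can be driven to rest in time $T$ by a Dirichlet control at the opposite end, with $L^2$ data and controls. Any local term reduces the question to the test \eqref{H}. For pure jump conditions, the answer is the quantitative condition \eqref{crit}, which also covers the minimal time. Our results do not cover signed jump measures or the case $a=d=0<b$. There $\Phi$ may have multiple zeros near the imaginary axis, and Lemma~\ref{lem:zero} no longer applies. Another natural problem is to use formula \eqref{formula} to estimate the control cost as $T$ decreases to $T_0$.

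\begin{thebibliography}{99}

\bibitem{AJMZ24} E.~M. Ait Ben Hassi, M.~Jakhoukh, L.~Maniar and W.~Zouhair, Internal null controllability for the one-dimensional heat equation with dynamic boundary conditions, arXiv:2404.01539.

\bibitem{ABGT14} F.~Ammar Khodja, A.~Benabdallah, M.~Gonz\'alez-Burgos and L.~de Teresa, Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences, \emph{J. Funct. Anal.} 267 (2014), 2077--2151.

\bibitem{AKK16} W.~Arendt, S.~Kunkel and M.~Kunze, Diffusion with nonlocal boundary conditions, \emph{J. Funct. Anal.} 270 (2016), 2483--2507.

\bibitem{BBM20} A.~Benabdallah, F.~Boyer and M.~Morancey, A block moment method to handle spectral condensation phenomenon in parabolic control problems, \emph{Ann. H. Lebesgue} 3 (2020), 717--793.

\bibitem{BP07} I.~Ben-Ari and R.~G. Pinsky, Spectral analysis of a family of second-order elliptic operators with nonlocal boundary condition indexed by a probability measure, \emph{J. Funct. Anal.} 251 (2007), 122--140.

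\bibitem{BA82} B.~Berndtsson and M.~Andersson, Henkin--Ramirez formulas with weight factors, \emph{Ann. Inst. Fourier} 32 (1982), 91--110.

\bibitem{CEKM23} S.~E. Chorfi, G.~El Guermai, A.~Khoutaibi and L.~Maniar, Boundary null controllability for the heat equation with dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 12 (2023), 542--566.

\bibitem{CIMO} S.~E. Chorfi, M.~I. Ismailov, L.~Maniar and I.~\"Oner, Boundary null controllability of the heat equation with Wentzell boundary condition and Dirichlet control, arXiv:2408.01740.

\bibitem{Do73} S.~Dolecki, Observability for the one-dimensional heat equation, \emph{Studia Math.} 48 (1973), 291--305.

\bibitem{FR71} H.~O. Fattorini and D.~L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.

\bibitem{Fe52} W.~Feller, The parabolic differential equations and the associated semi-groups of transformations, \emph{Ann. of Math.} 55 (1952), 468--519.

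\bibitem{Fe54} W.~Feller, Diffusion processes in one dimension, \emph{Trans. Amer. Math. Soc.} 77 (1954), 1--31.

\bibitem{FLZ16} E.~Fern\'andez-Cara, Q.~L\"u and E.~Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, \emph{SIAM J. Control Optim.} 54 (2016), 2009--2019.

\bibitem{Ga07} J.~B. Garnett, \emph{Bounded Analytic Functions}, Springer, 2007.

\bibitem{Ha06} M.~Haase, \emph{The Functional Calculus for Sectorial Operators}, Birkh\"auser, 2006.

\bibitem{Ho67} L.~H\"ormander, Generators for some rings of analytic functions, \emph{Bull. Amer. Math. Soc.} 73 (1967), 943--949.

\bibitem{IM63} K.~It\^o and H.~P. McKean, Brownian motions on a half line, \emph{Illinois J. Math.} 7 (1963), 181--231.

\bibitem{JP06} B.~Jacob and J.~R. Partington, On controllability of diagonal systems with one-dimensional input space, \emph{Systems Control Lett.} 55 (2006), 321--328.

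\bibitem{Kh64} A.~Ya. Khinchin, \emph{Continued Fractions}, University of Chicago Press, 1964.

\bibitem{KK16} M.~Kolb and D.~Krej\v{c}i\v{r}\'{\i}k, Spectral analysis of the diffusion operator with random jumps from the boundary, \emph{Math. Z.} 284 (2016), 877--900.

\bibitem{LLR08} Y.~J. Leung, W.~V. Li and Rakesh, Spectral analysis of Brownian motion with jump boundary, \emph{Proc. Amer. Math. Soc.} 136 (2008), 4427--4436.

\bibitem{LPT26} H.~Lhachemi, C.~Prieur and E.~Tr\'elat, Null-controllable data for cascade heat equations: almost sharp spectral spaces and modal critical times, arXiv:2610.14134.

\bibitem{MMS17} L.~Maniar, M.~Meyries and R.~Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 6 (2017), 381--407.

\bibitem{Ol26} G.~Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790.

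\bibitem{On21} I.~\"Oner, Null controllability for a heat equation with periodic boundary conditions, \emph{U.P.B. Sci. Bull. Ser. A} 83 (2021), no.~4, 13--22.

\bibitem{On23} I.~\"Oner, The null boundary controllability problem for the heat equation under nonlocal boundary conditions (in Turkish), \emph{Proceedings of TOK 2023}.

\bibitem{Sa21} E.~H. Samb, Boundary null-controllability of two coupled parabolic equations: simultaneous condensation of eigenvalues and eigenfunctions, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), S29.

\bibitem{Sc43} L.~Schwartz, \emph{\'Etude des sommes d'exponentielles r\'eelles}, Hermann, 1943.

\bibitem{TW09} M.~Tucsnak and G.~Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\bibitem{We56} A.~D. Wentzell, Semigroups of operators corresponding to a generalized differential operator of second order (in Russian), \emph{Dokl. Akad. Nauk SSSR} 111 (1956), 269--272.

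\end{thebibliography}

\end{document}
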